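# Optimal Diagonal Preconditioning from Gaussian Row Samples: A Threshold at $n$ Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row sampling makes optimal diagonal preconditioning affordable for very tall matrices. We determine, up to absolute constants, how close to optimal a column scaling computed from $N$ sampled rows can be. The rows are independent Gaussian vectors with an arbitrary $n\times n$ positive definite covariance, which is also what a Gaussian sketch of any matrix of full column rank produces. For $N\ge C\log n$, the best approximation factor that can be guaranteed with probability $9/10$ is
$$1+\Theta\big((n-N)_++\sqrt{n/N}\big).$$
With $n/2$ rows, therefore, no method improves on the order of van der Sluis's guarantee for Jacobi scaling. With exactly $n$ rows a constant factor is attainable, although the sample Gram matrix is then a very poor approximation of the true one. Our method uses the kernels of the sampled rows as samples from the inverse covariance. It is not known to run in polynomial time. We also give a polynomial time method with factor $O((n-N)_++\sqrt{n\log n})$, and we show that an efficient constant factor at $N=n$ would solve a spiked Wishart testing problem that is believed to be hard.

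## 1. Introduction

Scaling the columns of a matrix is the cheapest form of preconditioning. Let $A\in\mathbb R^{m\times n}$ have full column rank and put $M=A^TA$. For a positive diagonal matrix $W$, define
$$\kappa_M(W):=\kappa(W^{1/2}MW^{1/2}),\qquad \kappa^*(M):=\min_W\kappa_M(W),$$
where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues. The standard iteration bound for conjugate gradients is proportional to $\sqrt{\kappa_M(W)}$. The Jacobi choice $W_J=\operatorname{diag}(M)^{-1}$ satisfies
$$\kappa_M(W_J)\le n\,\kappa^*(M),\qquad \kappa_M(W_J)\le \kappa^*(M)^2. \tag{1}$$
The first bound is due to van der Sluis (1969) and the second to Jambulapati et al. (2023).

Qu, Gao, Hinder, Ye, and Zhou (2022) compute $\kappa^*(M)$ by semidefinite programming and find substantial gains over Jacobi scaling. To handle very tall matrices, they solve their SDP on a random sample of rows, and they report that $O(\log m)$ rows are often enough. This raises a question that their paper does not analyze: how many rows are needed to obtain the gain over Jacobi scaling?

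For Gaussian rows, standard tools give two answers. With $O(\log n)$ rows one can estimate the diagonal of $M$ and obtain (1) up to a constant. With $(1+\delta)n$ rows the sample Gram matrix approximates $M$ spectrally, so for large $n$ its optimal scaling is within a factor $O(\delta^{-4})$ of optimal. The second argument breaks down at $n$ rows. There the sample Gram matrix has condition number of order $n^2$ relative to $M$ (Edelman 1988), and with fewer rows it is singular.

Neither argument identifies the limit. A diagonal preconditioner has only $n$ parameters, so far fewer than $n$ rows might suffice. On the other hand, its quality depends on a smallest eigenvalue, so $n$ rows might not.

This paper determines the best possible factor at every sample size $N\ge C\log n$. Table 1 summarizes the result.

| Number of rows | Best guaranteed factor | Attained by |
|---|---|---|
| $C\log n\le N\le n/2$ | $\Theta(n)$ | Jacobi scaling of the sample |
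| $n/2\le N\le n-\sqrt{n\log n}$ | $\Theta(n-N)$ | Algorithm 2 (polynomial time) |
| $n-\sqrt{n\log n}\le N\le 100n$ | $\Theta(1+(n-N)_+)$ | Algorithm 1 (not known to be efficient) |
| $N\ge100n$ | $1+\Theta(\sqrt{n/N})$ | the SDP of Qu et al. on the sample |

*Table 1. Worst-case approximation factors for independent Gaussian rows, large $n$, and success probability $9/10$.*

We make three contributions. The main one is a method whose factor is $O(1+(n-N)_+)$, and hence bounded already at $N=n$. The second is a matching lower bound, which also applies to adaptively chosen rows and linear combinations of rows. It shows that the success of logarithmic samples in experiments has no worst-case counterpart beyond (1). The third concerns computation. Two convex programs attain the optimal order whenever $n-N\ge\sqrt{n\log n}$, and a reduction explains why an efficient optimal method at $N=n$ is unlikely.

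Most recent work on optimal scaling assumes access to the whole matrix. Jambulapati et al. (2023) obtain a near-optimal scaling from $\widetilde O((\kappa^*)^{1.5})$ products with $M$, each of which uses every row of $A$. Gao et al. (2023), Ghadimi et al. (2025), and Doğan et al. (2025) develop other algorithms and formulations. Sketch-based preconditioners, such as that of Rokhlin and Tygert (2008), are dense and rely on a spectral approximation of $M$. The closest statistical work we know is that of Donoho and Ghorbani (2018), who estimate a spiked covariance matrix under condition number loss. Their estimator is a full matrix and their covariance is structured, whereas our output is diagonal and $M$ is arbitrary. We know of no earlier bounds for our problem beyond the two standard arguments above.

Several of our tools are borrowed. The determinant argument in Proposition 3 is a change of density in the style of Lewis (1978). Proposition 4 applies the Dvoretzky–Milman theorem in the form of Gordon (1985). The choice of dimension in Algorithm 1 is in the spirit of Lepski (1990). Two of the lower bounds use the familiar undetectability of weak spikes and dense regressions (Onatski et al. 2013, Kong and Valiant 2018). Kelner et al. (2024) earlier linked diagonal rescaling to negatively spiked sparse PCA, in the setting of the Lasso.

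## 2. Problem Setup and Algorithms

Throughout, $n\ge2$, and $c,C$ are positive absolute constants whose values may change. Constants with subscripts are fixed. We write $W_i$ for the $i$-th entry of a diagonal matrix $W$.

The data is a matrix $X\in\mathbb R^{N\times n}$ with independent $\mathcal N(0,M)$ rows, where $M\succ0$ is unknown. A *rule* maps $X$, possibly at random, to a positive diagonal matrix $\widehat W$. Its *factor* is $\kappa_M(\widehat W)/\kappa^*(M)$. Let $r(N,n)$ be the infimum of the numbers $r$ for which some rule has, for every $M$, factor at most $r$ with probability at least $9/10$.

**Theorem 1.** *There are absolute constants $c,C,C_1>0$ such that, for all $N\ge C_1\log n$,*
$$c\Big((n-N)_++\sqrt{n/N}\Big)\ \le\ r(N,n)-1\ \le\ C\Big((n-N)_++\sqrt{n/N}\Big).$$

If linear combinations of rows are allowed, no assumption on the matrix is needed.

**Corollary 1.** *Let $N\ge C_1\log n$. For every $A$ of full column rank, the upper bound of Theorem 1 is attained for $M=A^TA$ from the sketch $GA$, where $G$ is an $N\times m$ standard Gaussian matrix.*

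*Conversely, let $m\ge C\max\{n,N\}$. The lower bound of Theorem 1, with a smaller constant, holds for every randomized algorithm that accesses $A$ only through $N$ adaptively chosen products $A^T\pi$ and succeeds with probability $9/10$ on every such $A$.*

**Overview.** Section 2.1 separates the constraints on the largest and smallest eigenvalues and shows that the first is easy to learn. Section 2.2 extracts information about the second from kernels. Section 2.3 gives the optimal rule. Section 3 gives the polynomial time rule, and Section 4 the lower bounds. Appendix A collects facts about Gaussian matrices, and Appendix B contains the proofs.

### 2.1 Problem Reformulation

Put $H=M^{-1}$, $\kappa^*=\kappa^*(M)$, and $S=X^TX/N$. Define two bounded convex sets of positive diagonal matrices:
$$\mathcal P=\{W:\ M\preceq W^{-1}\}=\{W:\ W\preceq H\},$$
$$\widehat{\mathcal P}=\{W:\ S\preceq W^{-1}\}=\{W:\ XWX^T\preceq NI\}.$$
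The problem is to find $W\in\mathcal P$ with $H\preceq tW$ for the smallest possible $t$. We fix an optimal $W^*$, normalized so that
$$W^*\preceq H\preceq\kappa^*W^*. \tag{2}$$

The set $\mathcal P$ can be learned even when $S$ is singular.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that, if $N\ge\max\{n/2,C_1\log n\}$, then with probability at least $0.98$,*
$$C_0^{-1}\mathcal P\subseteq\widehat{\mathcal P}\subseteq C_0\mathcal P. \tag{3}$$

It remains to find an element of $\widehat{\mathcal P}$ of which a small multiple dominates the unknown matrix $H$.

### 2.2 Kernels as Samples from the Inverse

For $\max\{1,n-N\}\le R\le n$, let $V_R$ be the kernel of the first $n-R$ rows of $X$. These subspaces increase with $R$, and $\dim V_R=R$ almost surely.

**Proposition 2.** *On an enlarged probability space there are independent $\mathcal N(0,H)$ vectors $y_1,\dots,y_n$ such that $V_R=\operatorname{span}(y_1,\dots,y_R)$ for all such $R$.*

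Write $Y_R=[y_1,\dots,y_R]$. A rule sees the span of $Y_R$ but not its columns. We therefore look for a weight that serves every vector in the span at once. Define
$$\|y\|_W^2:=y^TW^{-1}y.$$
This is the least $t$ with $yy^T\preceq tW$. We call $W\in\widehat{\mathcal P}$ **$K$-uniform** on a subspace $V$ if
$$\|y\|_W^2\le K\|y\|_F^2\qquad\text{for all }y\in V\text{ and all }F\in\widehat{\mathcal P}.$$
For $V=V_R$, this property depends only on the data.

If the columns of $Y$ form a basis of $V$, put
$$f_V(W):=\log\det(Y^TW^{-1}Y).$$
A change of basis only adds a constant to $f_V$.

**Proposition 3.** *Let $V$ have dimension $k$ and lie in no coordinate hyperplane. Then $f_V$ has a minimizer $W$ over $\widehat{\mathcal P}$, and every minimizer is $k$-uniform on $V$. Moreover, if $\Pi$ is the orthogonal projector onto $W^{-1/2}V$, then*
$$\operatorname{tr}(\Pi W^{-1}F)\le k\qquad\text{for all }F\in\widehat{\mathcal P}. \tag{4}$$

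### 2.3 An Algorithm with the Optimal Factor

Proposition 3 loses a factor equal to the dimension, while a low-dimensional kernel may contain too few samples to describe $H$. The next result resolves this conflict. Define
$$\tau:=\min_{W\in\mathcal P}\operatorname{tr}(W^{-1}H).$$
Let $T$ be a minimizer, and put $B=(T+W^*)/2\in\mathcal P$. By (2), $\tau\le n\kappa^*$.

**Proposition 4.** *Fix $1\le R\le n$. With probability at least $1-2e^{-R/2}$, all unit vectors $a\in\mathbb R^R$ and all $F\in\mathcal P$ satisfy*
$$\|Y_Ra\|_B\le\sqrt{2\tau}+2\sqrt{2\kappa^*R},\qquad \|Y_Ra\|_F\ge\sqrt{2\tau/\pi}-2\sqrt{\kappa^*R}. \tag{5}$$

Thus $V_R$ has an $O(1)$-uniform weight for $R$ up to a constant multiple of $\tau/\kappa^*$. This is also the order of the number of samples that estimate $H$ up to a constant factor and an additive error $O(\kappa^*)\,T$, by Lemma 1 in Appendix A. The algorithm works because these two dimensions agree for every $M$. Since $\tau/\kappa^*$ is unknown, it takes the largest kernel on which a uniform weight exists.

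**Algorithm 1 (Largest Uniform Kernel).** Let $k=\max\{n-N,\lceil36C_0^2\rceil\}$. If $k>n/2$, return $\operatorname{diag}(S)^{-1}$. Otherwise:

1. Let $W^{(1)}$ minimize $f_{V_k}$ over $\widehat{\mathcal P}$.
2. Find the largest $\widehat R\in\{2k,\dots,n\}$ for which some $W^{(2)}\in\widehat{\mathcal P}$ is $2k$-uniform on $V_{\widehat R}$, and choose such a $W^{(2)}$.
3. Return $W^{(1)}+W^{(2)}$.

By Proposition 3, the value $2k$ is admissible in Step 2. All choices can be described semialgebraically, so they can be made measurably. Step 1 supplies a substitute for the unknown weight $T$.

**Theorem 2.** *For every $M\succ0$ and $N\ge C_1\log n$, Algorithm 1 has factor at most $C(1+(n-N)_+)$ with probability at least $9/10$.*

## 3. Preconditioning from Samples via Determinant Maximization

We do not know how to carry out Step 2 of Algorithm 1 efficiently. If a factor of order $\sqrt{n\log n}$ is acceptable, a kernel of fixed dimension suffices.

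**Algorithm 2 (Two Determinant Programs).** Let $k=\max\{n-N,\lceil\sqrt{n\log n}\rceil\}$. If $k>n/2$, return $\operatorname{diag}(S)^{-1}$. Otherwise solve each of the following two problems to additive accuracy $1/n$.

1. Let $W^\circ$ maximize $\log\det W$ over $\widehat{\mathcal P}$.
2. Let $W'$ minimize $f_{V_k}(W+W^\circ)$ over $W\in\widehat{\mathcal P}$.

Return $W^\circ+W'$.

For any basis matrix $Y$ of $V_k$, Step 2 is equivalent to
$$\max_{W,Z\succ0}\ \log\det Z\qquad\text{s.t.}\qquad YZY^T\preceq W+W^\circ,\quad XWX^T\preceq NI,\quad W\text{ diagonal}.$$
Both steps are therefore convex determinant maximization problems (Vandenberghe et al. 1998).

**Theorem 3.** *For every $M\succ0$ and $N\ge C_1\log n$, Algorithm 2 has factor at most $C\big((n-N)_++\sqrt{n\log n}\big)$ with probability at least $9/10$. It can be implemented with a number of arithmetic operations polynomial in $n$ and $N$.*

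## 4. Lower Bounds

### 4.1 Limits on All Rules

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge1$ and a rule. For each statement below, there is an $M\succ0$ for which its conclusion holds with probability at least $1/3$.*

*(a) If $N<n$, the factor is at least $(n-N)/192$.*

*(b) The factor is at least $1+c\min\{1,\sqrt{n/N}\}$.*

*(c) If $g$ is an integer with $2\le g\le n/4$ and $N\le cn/\sqrt g$, then $\kappa^*(M)\le4g$ while $\kappa_M(\widehat W)\ge g^2/4$.*

The matrices in part (a) have very large $\kappa^*$. Part (c) shows that small samples also fail on well-scalable matrices, where no rule improves on the order of the quadratic bound in (1).

### 4.2 An Obstacle for Efficient Rules

Fix $r\ge1$, and put $g=2\cdot10^5r$ and $\rho=1-2/g$. Let $\xi\in\mathbb R^n$ have independent entries, equal to $\pm\sqrt{g/n}$ with probability $1/(2g)$ each and to $0$ otherwise. Given $n$ independent samples, consider testing
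$$\mathcal N(0,I)\qquad\text{against}\qquad\mathcal N(0,I-\rho\,\xi\xi^T). \tag{6}$$
On the event of vanishing probability that the second covariance is not positive definite, it is replaced by $I$.

**Proposition 5.** *Suppose that for $N=n$ and every $M$, a rule has factor at most $r$ with probability at least $p$. Then one call to the rule and polynomial additional work give a test for (6) with false alarm probability $o(1)$ and power at least $p-o(1)$, as $n\to\infty$.*

Problem (6) lies below the spectral detection threshold. Bandeira et al. (2020) prove that the low-degree likelihood ratio stays bounded in this regime, and they conjecture that detection needs nearly exponential time. We prove only the reduction. Ruling out $p=9/10$ requires the version of the conjecture which excludes every efficient test with vanishing false alarm probability and nonvanishing power.

## 5. Concluding Remarks

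For $N\ge C_1\log n$ Gaussian rows, a bounded approximation factor is attainable exactly when $N\ge n-O(1)$. Below that threshold, the best factor grows linearly in the number of missing rows, until it reaches the order of van der Sluis's bound. For small $\epsilon$, a factor $1+\epsilon$ requires $\Theta(n/\epsilon^2)$ rows, and in that regime the sampled SDP of Qu et al. (2022) has the optimal order.

Our results concern column scaling, and the constants are not optimized. Proposition 2 uses rotational invariance, so the upper bounds do not cover uniform sampling from an arbitrary matrix. It remains open whether they extend to other light-tailed row distributions, and what the best polynomial time factor is at $N=n$.

## Appendix A. Basic Facts about Gaussian Matrices

Here $G$ and $\gamma$ denote a matrix and a vector with independent standard normal entries, and $|\cdot|$ is the Euclidean norm.

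**Fact 1** (Davidson and Szarek 2001). If $G$ is $N\times n$ with $N\ge n$, then each of
$$\sigma_{\min}(G)\ge\sqrt N-\sqrt n-t,\qquad \sigma_{\max}(G)\le\sqrt N+\sqrt n+t$$
fails with probability at most $e^{-t^2/2}$.

Apply this to each column of $X$ and take a union bound. For a suitable $C_1$ and $N\ge C_1\log n$, with probability at least $0.99$,
$$\tfrac12\operatorname{diag}(M)\preceq\operatorname{diag}(S)\preceq2\operatorname{diag}(M). \tag{7}$$
By (1), the weight $\operatorname{diag}(S)^{-1}$ then has factor at most $4n$.

We also use the following elementary comparison. If $M'=M^{1/2}G^TGM^{1/2}$ is nonsingular, then for every $W$,
$$\kappa(G^TG)^{-1}\le\kappa_{M'}(W)/\kappa_M(W)\le\kappa(G^TG). \tag{8}$$

**Fact 2** (Gordon 1985). Let $\nu$ be a norm on $\mathbb R^n$ with $\nu\le b|\cdot|$, and let $G$ be $n\times R$. The expectations of $\min_{|a|=1}\nu(Ga)$ and $\max_{|a|=1}\nu(Ga)$ are within $b\sqrt R$ of $\mathbb E\nu(\gamma)$.

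Both quantities are $b$-Lipschitz in $G$. By Gaussian concentration, each of
$$\min_{|a|=1}\nu(Ga)\ge\mathbb E\nu(\gamma)-2b\sqrt R,\qquad \max_{|a|=1}\nu(Ga)\le\mathbb E\nu(\gamma)+2b\sqrt R$$
fails with probability at most $e^{-R/2}$.

**Fact 3** (Liaw et al. 2017). For a bounded set $\mathcal T\subset\mathbb R^n$ and an $n\times\ell$ matrix $G$,
$$\mathbb E\sup_{t\in\mathcal T}\Big||G^Tt|-\sqrt\ell\,|t|\Big|\le C\,\mathbb E\sup_{t\in\mathcal T}|\gamma^Tt|.$$

We use Fact 3 in the following form.

**Lemma 1.** *Let $Y$ have $\ell$ independent $\mathcal N(0,\Sigma)$ columns. Let $\mathcal E$ be a nonrandom family of positive diagonal matrices with $\mathbb E\sup_{W\in\mathcal E}\|y\|_W^2\le\Gamma$ for $y\sim\mathcal N(0,\Sigma)$. With probability at least $0.99$, all $W\in\mathcal E$ satisfy*
$$\Sigma\preceq\frac2\ell YY^T+\frac{C\Gamma}\ell W,\qquad \frac1\ell YY^T\preceq2\Sigma+\frac{C\Gamma}\ell W.$$

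*Proof.* Take $\mathcal T=\{\Sigma^{1/2}z:\ z^TWz\le1\text{ for some }W\in\mathcal E\}$. Then $\sup_{\mathcal T}|\gamma^Tt|=\sup_{\mathcal E}\|\Sigma^{1/2}\gamma\|_W$, which has mean at most $\sqrt\Gamma$. By Fact 3, Markov's inequality, and homogeneity, with probability at least $0.99$,
$$\Big||Y^Tz|-\sqrt{\ell\,z^T\Sigma z}\Big|\le C\sqrt{\Gamma\,z^TWz}$$
for all $z$ and all $W\in\mathcal E$. Rearranging and squaring gives both claims. ∎

**Fact 4.** Let $\Delta$ be a random symmetric matrix with $\|\Delta\|<1$, and let $\Delta'$ be an independent copy. Let $P$ be the law of $N$ samples from $\mathcal N(0,I+\Delta)$, averaged over $\Delta$, and let $P_0$ be the law for $\Delta=0$. Gaussian integration gives
$$1+\chi^2(P,P_0)=\mathbb E\det(I-\Delta\Delta')^{-N/2}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$. Also, if $\alpha$ is the average of $h$ independent uniform signs, then $\mathbb Ee^{th\alpha^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

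## Appendix B. Proofs of Results

### B.1 Proof of Proposition 1

Apply Lemma 1 with $\Sigma=M$, $Y=X^T$, $\mathcal E=\{\operatorname{diag}(M)\}$, and $\Gamma=n$. Since $n/N\le2$, the lemma and (7) give, with probability at least $0.98$,
$$M\preceq2S+C\operatorname{diag}(S),\qquad S\preceq2M+C\operatorname{diag}(M).$$
A diagonal matrix that dominates a symmetric matrix also dominates its diagonal part. Hence $S\preceq W^{-1}$ implies $M\preceq(2+C)W^{-1}$, and the same holds with $M$ and $S$ exchanged. ∎

### B.2 Proof of Proposition 2

Write the rows of $X$ as $M^{1/2}\gamma_1,\dots,M^{1/2}\gamma_N$. If $N<n$, draw further independent vectors $\gamma_{N+1},\dots,\gamma_n$. Then
$$V_R=H^{1/2}\{\gamma_1,\dots,\gamma_{n-R}\}^\perp.$$
Apply Gram–Schmidt to $\gamma_1,\dots,\gamma_n$, and list the results in reverse order as the columns of $O$. This matrix is Haar orthogonal, and its first $R$ columns span $\{\gamma_1,\dots,\gamma_{n-R}\}^\perp$.

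Let $U$ be the upper triangular QR factor of an independent $n\times n$ Gaussian matrix. The orthogonal QR factor of a Gaussian matrix is Haar and independent of the triangular factor, so $OU$ is standard Gaussian. Its first $R$ columns have the same span as those of $O$. Take $Y_n=H^{1/2}OU$. ∎

### B.3 Proof of Proposition 3

Let $z_i^T\ne0$ be the rows of a basis matrix $Y$. Since $\widehat{\mathcal P}$ is bounded and $Y^TW^{-1}Y=\sum_iz_iz_i^T/W_i$, the function $f_V$ tends to infinity when any $W_i$ tends to zero. A minimizer therefore exists. We have
$$\Pi_{ii}=\frac{z_i^T(Y^TW^{-1}Y)^{-1}z_i}{W_i},\qquad \frac{\partial f_V}{\partial W_i}=-\frac{\Pi_{ii}}{W_i}. \tag{9}$$
Optimality in the direction $F-W$ gives $\sum_i\Pi_{ii}F_i/W_i\le\sum_i\Pi_{ii}=k$, which is (4).

For $y\in V$, the vector $u=W^{-1/2}y$ lies in the range of $\Pi$, so (4) gives $u^TW^{-1}Fu\le k|u|^2$. By Cauchy–Schwarz,
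$$\|y\|_W^2\le(u^TW^{-1}Fu)^{1/2}\|y\|_F\le\sqrt k\,\|y\|_W\|y\|_F.$$
Thus $W$ is $k$-uniform. ∎

### B.4 Proof of Proposition 4

Since $B\succeq T/2$ and $B\succeq W^*/2$, we have $\operatorname{tr}(B^{-1}H)\le2\tau$ and $H\preceq2\kappa^*B$. The norm $x\mapsto\|H^{1/2}x\|_B$ therefore has Gaussian mean at most $\sqrt{2\tau}$ and is bounded by $\sqrt{2\kappa^*}\,|x|$. Fact 2 gives the first inequality in (5).

For the second, put $w_i=\sqrt{H_{ii}}/T_i$. Optimality of $T$ in the direction $F-T$ gives
$$\sum_iw_i^2F_i\le\sum_iw_i^2T_i=\tau\qquad\text{for all }F\in\mathcal P.$$
Define the norm $\nu(y)=\tau^{-1/2}\sum_iw_i|y_i|$. By Cauchy–Schwarz, $\nu(y)\le\|y\|_F$ for every $F\in\mathcal P$. Taking $F=W^*$ shows that $\nu(H^{1/2}x)\le\sqrt{\kappa^*}\,|x|$. Finally,
$$\mathbb E\,\nu(H^{1/2}\gamma)=\sqrt{\frac2{\pi\tau}}\sum_iw_i\sqrt{H_{ii}}=\sqrt{2\tau/\pi}.$$
Fact 2, applied to $x\mapsto\nu(H^{1/2}x)$, completes the proof. ∎

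### B.5 Proof of Theorem 2

If $k>n/2$, then (7) gives the factor $4n\le8k$. Assume $k\le n/2$, so that $N\ge n/2$. Define the nonrandom integer
$$R=\max\Big\{2k,\ \Big\lfloor\frac{\tau}{16\kappa^*}\Big\rfloor\Big\}.$$
Then $72\le R\le n$ and $\tau\le32\kappa^*R$. Suppose that (3) and (5) hold. Since $(8+2\sqrt2)^2\le120$, all unit vectors $a$ satisfy
$$\|Y_Ra\|_B^2\le120\,\kappa^*R. \tag{10}$$
Note also that $B/C_0\in\widehat{\mathcal P}$.

*Step 1: $\widehat R\ge R$.* This is immediate if $R=2k$. Otherwise $\kappa^*R\le\tau/16$, and (5) gives
$$\|Y_Ra\|_B^2\le\tfrac92\tau,\qquad \|Y_Ra\|_F^2\ge\tfrac1{16}\tau\quad(F\in\mathcal P)$$
for all unit $a$. If $F\in\widehat{\mathcal P}$, then $F/C_0\in\mathcal P$. Hence, for $y\in V_R$,
$$\|y\|_{B/C_0}^2=C_0\|y\|_B^2\le72C_0\|y\|_{F/C_0}^2=72C_0^2\|y\|_F^2\le2k\|y\|_F^2.$$
So $B/C_0$ is $2k$-uniform on $V_R$, as required.

*Step 2: $W^{(2)}$ dominates the samples.* By Step 1, $W^{(2)}$ is $2k$-uniform on $V_R\subseteq V_{\widehat R}$. Comparing it with $B/C_0$ and using (10) gives $\|Y_Ra\|_{W^{(2)}}^2\le240C_0k\kappa^*R$ for all unit $a$. Equivalently,
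$$Y_RY_R^T\preceq240C_0\,k\kappa^*R\;W^{(2)}. \tag{11}$$

*Step 3: $W^{(1)}$ lies in a family determined by $Y_k$.* The weight $W^{(1)}$ is $k$-uniform on $V_k$. The same comparison gives
$$Y_k^T(W^{(1)})^{-1}Y_k\preceq120C_0\,k\kappa^*R\;I.$$
Let $z_i^T$ be the rows of $Y_k$. By (9),
$$\Pi_{ii}\ge\frac{|z_i|^2}{120C_0\,k\kappa^*R\;W^{(1)}_i}.$$
Substituting this in (4) with $F=T/C_0$ shows that $W^{(1)}$ belongs to
$$\mathcal E:=\Big\{W:\ \sum_i\frac{|z_i|^2T_i}{W_i^2}\le L\Big\},\qquad L:=120C_0^2\,k^2\kappa^*R.$$
The weight $W^{(1)}$ depends on all of $X$ through $\widehat{\mathcal P}$, but the family $\mathcal E$ depends only on $Y_k$.

*Step 4: from the samples to $H$.* The probability estimates in this step are not conditioned on (3) or (5). Put
$$\zeta=\sum_i\frac{H_{ii}^2}{|z_i|^2T_i}.$$
Each $|z_i|^2/H_{ii}$ is chi-squared with $k$ degrees of freedom, so $\mathbb E\zeta=\tau/(k-2)$. By Markov's inequality, $\zeta\le C\kappa^*R/k$ with probability at least $0.99$.

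Condition on such a $Y_k$, and let $y\sim\mathcal N(0,H)$ be independent of it, with coordinates $y(i)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sup_{W\in\mathcal E}\|y\|_W^2\le\sqrt L\;\mathbb E\Big(\sum_i\frac{y(i)^4}{|z_i|^2T_i}\Big)^{1/2}\le\sqrt{3L\zeta}\le C\sqrt k\,\kappa^*R.$$
The vectors $y_{k+1},\dots,y_R$ are independent of $Y_k$, and there are at least $R/2$ of them. Lemma 1 applied to these vectors shows that, with probability at least $0.99$,
$$H\preceq\frac4RY_RY_R^T+C\sqrt k\,\kappa^*W\qquad\text{for all }W\in\mathcal E. \tag{12}$$

*Conclusion.* The events (3), (5), and (12) hold together with probability at least $0.96-2e^{-36}>0.9$. On their intersection, take $W=W^{(1)}$ in (12) and use (11). The output $\widehat W=W^{(1)}+W^{(2)}$ satisfies $H\preceq Ck\kappa^*\widehat W$. Also $\widehat W/2\in\widehat{\mathcal P}$, so $\widehat W\preceq2C_0H$ by (3). Therefore $\kappa_M(\widehat W)\le Ck\kappa^*$, and $k\le C(1+(n-N)_+)$. ∎

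### B.6 Proof of Theorem 3

The case $k>n/2$ again follows from (7). Assume $k\le n/2$, and fix $F\in\widehat{\mathcal P}$.

*Approximate optimality conditions.* With $s=1/n$, replacing $W^\circ$ by $(W^\circ+sF)/(1+s)$ increases the first objective by at least
$$\log\Big(1+s\sum_iF_i/W_i^\circ\Big)-1.$$
This increase is at most $1$, so
$$\sum_iF_i/W_i^\circ\le7n. \tag{13}$$

Let $D=(W^\circ+W')^{-1}$, and let $\Pi$ project onto $D^{1/2}V_k$. Now take $s=1/(7n)$, so that $sDF\preceq I$ by (13). Then
$$\Big(W^\circ+\frac{W'+sF}{1+s}\Big)^{-1}\preceq(1+s)(D^{-1}+sF)^{-1}\preceq(1+s)D^{1/2}\Big(I-\frac s2DF\Big)D^{1/2}.$$
Replacing $W'$ by $(W'+sF)/(1+s)$ therefore changes the second objective by at most $ks-\frac s2\operatorname{tr}(\Pi DF)$. The change is at least $-1/n$, so
$$\operatorname{tr}(\Pi DF)\le2k+14. \tag{14}$$

*The factor.* On the event (3), we may take $F=W^*/C_0$ in (13) and (14). In particular, $W^\circ$ lies in the nonrandom family
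$$\mathcal E=\Big\{W:\ \sum_iW_i^*/W_i\le7C_0n\Big\}.$$
For $y\sim\mathcal N(0,H)$, the bound $H_{ii}\le\kappa^*W_i^*$ gives
$$\mathbb E\sup_{W\in\mathcal E}\|y\|_W^2\le7C_0n\;\mathbb E\max_i\frac{y(i)^2}{W_i^*}\le C\kappa^*n\log n\le C\kappa^*k^2.$$
By Proposition 1, Lemma 1, and (2), with probability at least $0.97$ we have (3) together with
$$\frac1kY_kY_k^T\preceq2\kappa^*W^*+Ck\kappa^*W^\circ,\qquad H\preceq\frac2kY_kY_k^T+Ck\kappa^*W^\circ.$$
The matrix $Q=D^{1/2}Y_kY_k^TD^{1/2}/k$ satisfies $Q=\Pi Q\Pi$. Since $DW^\circ\preceq I$, the first inequality and (14) give
$$\|Q\|\le2\kappa^*\operatorname{tr}(\Pi DW^*)+Ck\kappa^*\le Ck\kappa^*.$$
The second inequality now gives $H\preceq Ck\kappa^*D^{-1}$. As before, $D^{-1}\preceq2C_0H$, which proves the bound on the factor.

*Running time.* Scale the columns so that $S$ has unit diagonal, and use an orthonormal basis of $V_k$. Then $\widehat{\mathcal P}$ contains the box $(0,1/n]^n$ and lies in $(0,1]^n$. Taking $F=I/n$ in (13) gives $W_i^\circ\ge1/(7n^2)$, so the first program may be restricted to this range. Both convex objectives then have polynomially bounded gradients, on domains with polynomially bounded aspect ratio. The ellipsoid method reaches accuracy $1/n$ in polynomially many operations. ∎

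### B.7 Proof of Theorem 4

**(a)** Let $s=n-N$, $L=5s^2$, and $0<\eta\le1/4$. Draw $J$ uniformly from $\{1,\dots,s\}$. Independently, draw $U\in\mathbb R^{s\times N}$ uniformly from the Frobenius ball of radius $1/2$ around $\mathbf 1e_1^T$. Let $\Xi$ be the $s\times s$ diagonal matrix with $\Xi_J=\eta/L$ and all other entries $\eta$. Define
$$M=\begin{pmatrix}I&U^T\\U&UU^T+\Xi\end{pmatrix}.$$
Its inverse is
$$H=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\sum_{i=1}^s\frac{b_ib_i^T}{\Xi_i},\qquad b_i=\begin{pmatrix}-U^Te_i\\e_i\end{pmatrix}.$$
Each row of $U$ has norm at most $3/2$ and first entry at least $1/2$.

Let the diagonal matrix $D$ equal $1$ on the first $N$ coordinates and on coordinate $N+J$, and $s$ elsewhere. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Bounding the second block by its trace gives
$$\lambda_{\max}(D^{-1}M)\le1+2\big(\tfrac94+\eta\big)\le6.$$
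Also,
$$\lambda_{\max}(DH)\le1+\frac{13L}{4\eta}+\frac{s(s+9/4)}\eta\le\frac{4L}\eta.$$
Hence $\kappa^*(M)\le24L/\eta$.

For a weight $W$, call $i\in\{1,\dots,s\}$ *light* if $W_{N+i}\le\frac2s\sum_lW_{N+l}$. At least half of the indices are light, and lightness does not depend on the scale of $W$. Normalize $W$ so that $\lambda_{\max}(WM)=1$. Since $M$ dominates the outer product of $(e_1,Ue_1)$ with itself, we have $\sum_lW_{N+l}\le4$. If $J$ is light, then
$$\kappa_M(W)\ge\frac{H_{N+J,N+J}}{W_{N+J}}\ge\frac{Ls}{8\eta}\ge\frac s{192}\,\kappa^*(M).$$

The data has the form $[G,\ GU^T+G'\Xi^{1/2}]$, where $G$ and $G'$ are standard Gaussian and $G$ is $N\times N$. Given an invertible $G$, the matrix $GU^T$ has a Lebesgue density. Translation is continuous in $L^1$. By dominated convergence, the law of the data given $J$ therefore tends in total variation to that of $[G,GU^T]$ as $\eta\to0$.

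This limit does not depend on $J$. For small $\eta$, the index $J$ is thus light for the output of the rule with probability at least $1/3$. Averaging gives a fixed pair $(U,J)$ with the same property.

**(b)** Let $\epsilon=c\min\{1,\sqrt{n/N}\}$ and $h=\lfloor n/2\rfloor$. Take two disjoint sets of $h$ coordinates. Let $u$ and $v$ be supported on the first and second set, with independent uniform entries $\pm h^{-1/2}$. Put
$$M_1=I+\epsilon uu^T-\frac\epsilon{1+\epsilon}vv^T,$$
and define $M_2$ by exchanging $u$ and $v$. Giving weight $1+\epsilon$ to the set that carries the negative term shows that $\kappa^*(M_1),\kappa^*(M_2)\le1+\epsilon$.

Let $d_1,d_2$ be the averages of $1/W_i$ over the two sets. The Rayleigh quotients at $u$ and $v$ give
$$\kappa_{M_1}(W)\ge(1+\epsilon)^2d_2/d_1,\qquad \kappa_{M_2}(W)\ge(1+\epsilon)^2d_1/d_2.$$
A factor below $1+\epsilon$ therefore forces $d_2<d_1$ in the first case and $d_1<d_2$ in the second.

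By Fact 4 and the inequality $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$, either mixture satisfies
$$1+\chi^2\le\big(\mathbb Ee^{N\epsilon^2(u^Tu')^2}\big)^2\le(1-2N\epsilon^2/h)^{-1}\le(1-6c^2)^{-1}.$$
For small $c$, the two mixtures are within $1/3$ of each other in total variation. Their failure probabilities then sum to at least $2/3$, which proves (b).

**(c)** Let $h=2\lfloor n/(4g)\rfloor\ge n/(4g)$. Form $g$ groups of $h$ coordinates, and let $b$ be the indicator vector of their union. There remain $q\ge n/2$ coordinates.

Choose a group $J$ uniformly. Let $v$ be supported on this group and consist of $h/2$ independent pairs $\pm h^{-1/2}(1,-1)$. Let $w$ be supported on the remaining $q$ coordinates, with independent entries $\pm q^{-1/2}$. All signs are uniform. With $\rho=1-1/g$, put
$$\Delta=\rho(vw^T+wv^T),\qquad M=I+\Delta+h^{-1}bb^T.$$
Let $D$ equal $g$ on the groups other than $J$, and $1$ elsewhere. Then $D/g\preceq I+\Delta\preceq2D$ and $h^{-1}b^TD^{-1}b\le2$. Thus $D/g\preceq M\preceq4D$, and $\kappa^*(M)\le4g$.

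Call a group light for $W$ if its total weight is at most twice the average over all groups. At least half of the groups are light. If $\lambda_{\max}(WM)=1$, then $b^TWb\le h$, so the entries in a light group have mean at most $2/g$. If $J$ is light, Jensen's inequality gives $v^TW^{-1}v\ge g/2$. Since $(v-w)^TM(v-w)=2/g$, it follows that $\kappa_M(W)\ge g^2/4$.

It remains to show that the data reveals little about $J$. The term $h^{-1}bb^T$ adds independent noise, which cannot increase total variation, so we may omit it. Fix $J$, take independent copies $v',w'$, and put $\alpha=v^Tv'$ and $\beta=w^Tw'$. Fact 4 gives
$$1+\chi^2=\mathbb E(1-\rho^2\alpha\beta)^{-N}.$$
When $|\beta|\le1/2$, the integrand is at most
$$e^{2N|\alpha\beta|}\le e^{\delta(h\alpha^2/2+q\beta^2)},\qquad \delta=\frac N{\sqrt{hq/2}}\le4c.$$
The event $|\beta|>1/2$ has probability at most $2e^{-n/16}$, and the integrand never exceeds $g^N\le e^{cn}$. Therefore
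$$1+\chi^2\le(1-8c)^{-1}+2e^{(c-1/16)n}.$$
The assumption $1\le N\le cn/\sqrt g$ forces $n\ge1/c$. For small $c$, the law of the data given $J$ is thus within $1/6$ of a law that does not depend on $J$. Hence $J$ is light with probability at least $1/3$, and averaging completes the proof. ∎

### B.8 Proof of Theorem 1 and Corollary 1

Put $\phi=(n-N)_++\sqrt{n/N}$. For $N\le100n$ we have $\phi\ge1/10$, so Theorem 2 gives $r(N,n)\le1+C\phi$.

For $N>100n$, return an optimal weight for $S$. By (8) and Fact 1 with $t=3\sqrt n$, its factor is, with probability at least $0.9$, at most
$$\Big(\frac{1+4\sqrt{n/N}}{1-4\sqrt{n/N}}\Big)^4\le1+C\sqrt{n/N}.$$

If $N<n$, then $\phi\le1+2(n-N)$. Parts (a) and (b) of Theorem 4 therefore give an absolute constant $c_2\in(0,1]$ such that, for all $N$, every rule has factor at least $1+c_2\phi$ with probability at least $1/3$ on some $M$. This proves Theorem 1.

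The rows of $GA$ are independent $\mathcal N(0,A^TA)$ vectors, which proves the first part of Corollary 1.

For the second part, take $A=GM^{1/2}$ with $G$ of size $m\times n$. We may assume that the queries are orthonormal. Given the previous answers, the restriction of $G^T$ to the orthogonal complement of the previous queries is still standard Gaussian. The answers are thus independent $\mathcal N(0,M)$ vectors, and the algorithm defines a rule. Choose an $M$ that is hard for this rule.

By (8), the factor for $A^TA$ is at least the factor for $M$ divided by $\kappa(G^TG)^2$. If $m\ge C\max\{n,N\}$, then Fact 1 gives
$$\kappa(G^TG)^2\le1+\tfrac14\min\{1,c_2\phi\}$$
with probability at least $0.9$. The factor for $A^TA$ is then at least $1+c_2\phi/2$ with probability at least $1/3-1/10>1/10$. Averaging gives a fixed $A$ with this property. ∎

### B.9 Proof of Proposition 5

Let $Z$ be the $n\times n$ matrix of samples in (6). Add an independent $\mathcal N(0,\frac gn\mathbf 1\mathbf 1^T)$ vector to each row, and apply the rule to obtain $W$. Let $\mathcal I$ index the $\lceil n/1000\rceil$ largest entries of $W$, and let $Z_{\mathcal I}$ consist of the corresponding columns of $Z$. Reject the null hypothesis if $\sigma_{\min}(Z_{\mathcal I})^2\le n/2$.

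Under the null, there are at most $e^{0.01n}$ sets of this size when $n$ is large. Fact 1 with $t=0.2\sqrt n$ and a union bound show that, with probability $1-o(1)$, all of them satisfy $\sigma_{\min}\ge0.76\sqrt n$. The false alarm probability is therefore $o(1)$.

Under the alternative, the rule receives rows with covariance
$$M=I-\rho\,\xi\xi^T+\tfrac gn\mathbf 1\mathbf 1^T.$$
Put $u=\xi/|\xi|$. With probability $1-o(1)$,
$$|\operatorname{supp}\xi|\le2n/g,\qquad 1/g\le1-\rho|\xi|^2\le u^TMu\le3/g.$$
Let $D$ equal $1$ on the support of $\xi$ and $g$ elsewhere. Then $D/g\preceq M\preceq4D$, so $\kappa^*(M)\le4g$.

Suppose that the rule succeeds, and normalize $W$ so that $M\preceq W^{-1}\preceq4grM$. Then $\sum_iW_i\le n/g$, which gives $W_i\le1000/g$ outside $\mathcal I$. Also $u^TW^{-1}u\le12r$. Hence
$$\sum_{i\notin\mathcal I}u_i^2\le12000\,r/g=0.06.$$
Let $v$ be the restriction of $u$ to $\mathcal I$, normalized to unit length. Then
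$$v^T(I-\rho\,\xi\xi^T)v\le1-0.94(1-3/g)\le0.07.$$
Write $Z=G(I-\rho\,\xi\xi^T)^{1/2}$. By Fact 1, $\|G\|^2\le5n$ with probability $1-o(1)$. On that event $|Zv|^2\le0.35n$, so the test rejects. ∎
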